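\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Hidden Convexity of Policy Optimization for Nondegenerate Nonlinear Continuous-Time Systems with at Least Four States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the cost landscape of nonlinear continuous-time control lies over the set of admissible policies, meaning the smooth feedbacks that keep a compact domain invariant and stabilize it exponentially. The plant is smooth, has at least four states and satisfies two rank conditions. It may be input non-affine, with inputs in any open convex set. Performance is a vector of integral costs, averaged over an initial density. The vectors attainable by open-loop control form a convex set. We prove that every segment in this set that starts at the performance of an admissible policy can be followed, to any accuracy, by a continuous path of admissible policies. This can be done for a whole finite-dimensional family of initial policies at once. Hence every strict sublevel set of a mean cost above the optimum is homotopy equivalent to the entire admissible set, and no barrier of positive height separates any admissible policy from near-optimality. The same holds under strict expected-cost constraints. The optimal value function need not be smooth. With three states the conclusion fails: a linear plant with bounded inputs can have arbitrarily high barriers inside one component of the admissible set. The results concern the existence of paths, not the convergence of gradient descent.
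\end{abstract}

\section{Introduction}

Adaptive dynamic programming for continuous-time (CT) systems searches among admissible policies, because the infinite-horizon cost of a non-stabilizing policy cannot be evaluated \cite{beard,abu}. The relaxed continuous-time actor-critic (RCTAC) algorithm of Duan \emph{et al.} \cite{duan} carries this scheme to input non-affine systems. A warm-up phase is meant to return some admissible policy. A second phase then changes the networks gradually, subject to a nonpositive Hamiltonian. The analysis in \cite{duan} assumes that the Hamilton-Jacobi-Bellman (HJB) equation has a smooth solution and that the training losses can be minimized globally.

This design raises a question that does not depend on the optimizer. The warm-up has no say in which admissible policy it returns. Can \emph{every} admissible policy be deformed into a nearly optimal one without losing stability, and without the cost first going up?

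For linear plants, such questions are answered by hidden convexity. Gradient methods solve the linear quadratic regulator from every stabilizing gain \cite{fazel,mohammadi}, which can be explained by a convex change of variables. Related results describe the sublevel sets and local minima of output-feedback problems \cite{huzheng,zpt,zhengtang}. For Markov decision processes, convexity of occupation measures gives connected superlevel sets of the reward \cite{zeng} and strong duality under constraints \cite{paternain}. Occupation measures also convexify nonlinear CT problems \cite{vinter,lasserre}. Each of these results relies on one of two requirements:
\begin{itemize}
\item \textit{R1: Linear Plant and Controller.} The convex description comes from linear matrix inequalities.
\item \textit{R2: Randomized or Open-Loop Control.} A mixture of two occupation measures is generally not produced by a deterministic smooth feedback. It also gives no stability guarantee from every state.
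\end{itemize}

Without R1 and R2, the known evidence is mostly negative. Two nonlinear stabilizers need not admit a continuous stabilizing interpolation \cite{prieur}. Nonlinear policy classes create local minima even for linear plants \cite{chen}. Under hard state constraints, continuous policies can be suboptimal or infeasible \cite{zou}.

On the positive side, Bressan and Priuli \cite{bressan} construct nearly optimal discontinuous feedbacks. Kunisch and V\'asquez-Varas \cite{kunisch} construct smooth feedbacks that are nearly optimal in $L^p$ over long finite horizons, for input-affine systems under regularity and Lyapunov-type hypotheses. Neither work connects its feedback to a given stabilizer. Kvalheim \cite{kvalheim} studies the homotopy type of spaces of asymptotically stable vector fields, with no plant constraint and no cost.

This paper establishes a form of hidden convexity that needs neither R1 nor R2. The first three contributions below hold for mean costs, for smooth plants with $n\ge4$ states, and under the rank conditions in Assumptions~\ref{as:acc} and~\ref{as:reg}.
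\begin{enumerate}
\item Segments in the convex set of open-loop performance vectors can be lifted approximately to paths of admissible policies. The lift can start from any continuous finite-dimensional family (Theorem~\ref{th:lift}).
\item If an open convex performance specification can be met by open-loop control, then the admissible policies that meet it form a set homotopy equivalent to the whole admissible set (Theorem~\ref{th:hom}). In particular, every admissible policy starts a path along which the cost tends to the optimum and never rebounds by more than a prescribed $\epsilon$.
\item For running costs bounded below by a positive definite quadratic in the state, finite portions of these paths can be followed by finite actor and critic networks whose Hamiltonian is nonpositive everywhere (Corollary~\ref{co:nn}).
\item The bound $n\ge4$ cannot be lowered to $n\ge3$ (Proposition~\ref{pr:knot}).
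\end{enumerate}

\textbf{Organization:} Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:main} describes the construction and proves the theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Mathematical Preliminaries}\label{sec:pre}

\subsection{Admissible Policies}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\Omega,\quad u\in U .
\end{equation}
The set $\Omega\subset\R^n$ is a compact domain with smooth boundary $M$, and its interior $\Omega^\circ$ contains $0$. The set $U\subset\R^m$ is open and convex, contains $0$, and may be bounded.

The running cost $l(x,u)$ takes values in $\R^r$, so that several objectives or constraints can be treated together. Both $f$ and $l$ are smooth ($C^\infty$) near $\Omega\times U$ and vanish at $(0,0)$. Initial states are drawn from a probability measure $\mu$ on $\Omega$ that has a density, and $\E$ denotes the mean under $\mu$.

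\begin{definition}
(Admissible Policy). A smooth map $\pi:\Omega\to U$ with $\pi(0)=0$ is admissible, written $\pi\in\Psi$, if $f_\pi(x)=f(x,\pi(x))$ points strictly inward on $M$, its Jacobian at $0$ is Hurwitz, and all its trajectories tend to $0$. The set $\Psi$ carries the $C^\infty$ topology.
\end{definition}

Invariance of the domain is included, as in \cite{lee}, so that the cost is determined by the policy on $\Omega$. With $\varphi_t$ the flow of $f_\pi$, put
\[
V^\pi(x)=\int_0^\infty l(\varphi_t(x),\pi(\varphi_t(x)))\,\dd t,\qquad J(\pi)=\E[V^\pi].
\]
The Hamiltonian is $H(x,u,V)=l(x,u)+\frac{\partial V}{\partial x}(x)f(x,u)$.

\begin{lemma}\label{le:basic}
The set $\Psi$ is open among smooth maps that vanish at $0$. The function $V^\pi$ is smooth and depends continuously on $\pi\in\Psi$. The map $(s,c)\mapsto\varphi_s(c)$ is a diffeomorphism from $[0,\infty)\times M$ onto $\Omega\setminus\{0\}$.
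\end{lemma}

\begin{proof}
A quadratic Lyapunov function gives an ellipsoid on which all policies near $\pi$ are exponentially stable. By compactness, all trajectories of $\pi$ enter its interior by a common time. This property and the inward condition persist under perturbation, so $\Psi$ is open.

By the variational equations, all $x$-derivatives of the flow decay exponentially, locally uniformly in $\pi$. This gives the claims on $V^\pi$. Finally, $\varphi_t(\Omega)$ shrinks to $\{0\}$, so every other backward orbit reaches $M$. It does so once, and transversally.
\end{proof}

We write the inverse diffeomorphism as $(s(x),p(x))$, and call $s$ the \emph{clock} and $p$ the \emph{label}. Since $H(x,\pi(x),V^\pi)=0$, the integrand in the identity
\begin{equation}\label{eq:diff}
V^{\pi'}(x)-V^\pi(x)=\int_0^\infty H(x(t),\pi'(x(t)),V^\pi)\,\dd t
\end{equation}
vanishes wherever $\pi'=\pi$. Here $\pi'\in\Psi$, and $x(t)$ is its trajectory from $x$.

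\subsection{Attainable Performance}

\begin{definition}
(Plan). A plan is a measurable open-loop input $u(t,x)$ that depends on the initial state $x$. For $\mu$-almost every $x$, it must stay in a compact subset of $U$ on bounded time intervals, keep the state in $\Omega^\circ$, and drive the state to $0$. We also require $\E\int_0^\infty|l|\,\dd t<\infty$. The set $\mathcal C\subset\R^r$ is the closure of the vectors $\E\int_0^\infty l\,\dd t$ over all plans.
\end{definition}

Clearly $J(\Psi)\subset\mathcal C$. One may use one plan on a set of initial states and another on its complement, so $\mathcal C$ is convex by Lyapunov's convexity theorem. For scalar $l\ge0$, the optimal cost is $J^\star=\min\mathcal C$. It involves no continuity restriction on the control.

\subsection{Rank Condition and General Position}

Along a trajectory with smooth input, put $A=f_x$, $B_0=f_u$ and $B_{j+1}=\dot B_j-AB_j$. The \emph{rank condition} holds at a given time if the columns of the matrices $B_j$ span $\R^n$ there. The linearization is then controllable on every interval containing that time \cite{silverman}. The rank condition and controllability are both invariant under state feedback and changes of coordinates.

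A state is \emph{regular} for $\pi$ if the rank condition holds there along the trajectory of $\pi$. Regular states form an open set.

We use two standard consequences of Sard's theorem. Suppose that a smooth system of equations in parameters and unknowns has surjective derivative at its zeros. Then, for almost every parameter value, the derivative in the unknowns alone is surjective at the zeros. In particular, if there are more equations than unknowns, almost every parameter value gives no zero.

\section{Hidden Convexity over Admissible Policies}\label{sec:main}

\subsection{Description of the Construction}

Starting from $\pi$, we install finitely many trajectories of a target plan as \emph{routes}, by changing $\pi$ in thin tubes around them. Small corrections, called \emph{funnels}, collect most initial states and deliver them to the routes.

Stability survives if a state that leaves a route can reach neither an earlier point of it nor another route. In a family of policies this condition cannot be expected at every parameter value. We show that it fails for only a bounded number of routes at a time. Each route carries little mass, so the offending routes can be switched off.

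For a non-affine plant, the inputs used in the wall of a tube matter. They are therefore part of the definition of a route.

\begin{definition}\label{de:route}
(Route). A profile is a smooth map $b:[0,T]\times[0,1]\to\R^m$ with $b(t,0)=0$ that vanishes for $t$ near $0$ and $T$. Given $\pi\in\Psi$ and a state $z$, define
\begin{gather*}
u_\sigma(t)=\pi(\gamma(t))+b(t,\sigma),\quad X_\sigma(t)=f(\gamma(t),u_\sigma(t)),\\
\dot\gamma=X_1,\qquad\gamma(0)=z.
\end{gather*}
These data form a route from $z$ if $\gamma$ stays in $\Omega^\circ$, $u_\sigma$ stays in $U$, and
\begin{equation}\label{eq:norev}
\kappa X_1(t)+(1-\kappa)X_\sigma(t)\neq0
\end{equation}
for all $t\in[0,T]$ and $\sigma,\kappa\in[0,1]$. Its \emph{cost} is $\int_0^Tl(\gamma,u_1)\dd t+V^\pi(\gamma(T))$. Its \emph{toll} is
\[
2(T+2)\,\max_{t,\sigma}\frac{|X_1|}{|X_\sigma|}\;\Big(1+\max_{t,\sigma}|H(\gamma,u_\sigma,V^\pi)|\Big).
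\]
\end{definition}

A route avoids the origin, since $X_0\neq0$. Being a route is an open condition on $(\pi,z,b)$, with the uniform norm on $b$. Cost and toll are continuous.

\subsection{Admissibility and Optimality Analysis}

\begin{assumption}\label{as:acc}
For every $(x,u)\in\Omega\times U$, some smooth input with initial value $u$, applied from $x$, satisfies the rank condition at time $0$.
\end{assumption}

\begin{assumption}\label{as:reg}
The map
\[
F(x,u,v,\kappa)=\kappa f(x,u)+(1-\kappa)f(x,v)
\]
has a derivative of rank $n$ at each zero with $x\in\Omega\setminus\{0\}$, $u,v\in U$ and $\kappa\in[0,1]$.
\end{assumption}

Section~\ref{sec:ex} discusses these conditions. For the rest of this section they are in force, and $n\ge4$. Families of policies are indexed by the closed unit ball $D\subset\R^k$, where $k\ge0$ is arbitrary. A smooth family is jointly smooth in the index and the state, and is defined on a neighborhood of $D$.

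Call $\pi\in\Psi$ \emph{generic} if two conditions hold. First, almost every state is regular. Second, apart from finitely many states $x$, the map $F_\pi(x,u,\kappa)=F(x,u,\pi(x),\kappa)$ has surjective derivative at its zeros in $\Omega^\circ\times U\times[0,1]$. Controllability of linearizations for a single generic feedback goes back to Coron \cite{coron}. We need every member of a family to be generic.

\begin{lemma}\label{le:gen}
For a smooth family $(\pi_q)_{q\in D}$ in $\Psi$, there are arbitrarily small polynomial maps $\psi$ with $\psi(0)=0$ such that every $\pi_q+\psi$ is generic.
\end{lemma}

\begin{proof}
By compactness there is $d$ such that Assumption~\ref{as:acc} holds with $B_0,\dots,B_d$ near the graphs of all $\pi_q$. Let $\Delta$ be the sum of the squared $n\times n$ minors of $[B_0,\dots,B_d]$, computed along a policy. It is a smooth function of the $d$-jet of the policy at $x$, and a polynomial of bounded degree in the derivative coordinates.

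If $f(x,u)\ne0$, time along a trajectory extends locally to a smooth function of the state. Every smooth input is then locally produced by a feedback, so this polynomial is not identically zero. At each of its zeros, some partial derivative $\Delta_\beta$ in the derivative coordinates (possibly $\Delta$ itself) vanishes and has nonzero gradient.

Let $\Theta(\psi,q,\zeta)$ be one of the following finitely many maps, for $x\in\Omega^\circ\setminus\{0\}$:
\begin{itemize}
\item $\Delta_\beta$ evaluated at the jet of $\pi_q+\psi$, with $\zeta=x$;
\item $F_{\pi_q+\psi}(\zeta)$, with $\zeta=(x,u,\kappa)$.
\end{itemize}
Restrict it to the open set where $\Delta_\beta$, respectively $F$, is a submersion. Polynomials of a fixed large degree that vanish at $0$ take arbitrary $d$-jets at $k+1$ distinct nonzero states. Hence
\[
(\psi,q,\zeta_0,\dots,\zeta_k)\mapsto\big(\Theta(\psi,q,\zeta_j)\big)_{j=0}^k
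\]
is a submersion where the $k+1$ states are distinct. For almost every small $\psi$, its derivative in $(q,\zeta_0,\dots,\zeta_k)$ is therefore surjective at its zeros.

Suppose that $\Theta(\psi,q,\cdot)$ had singular zeros over $k+1$ distinct states. The derivative in $(\zeta_0,\dots,\zeta_k)$ would have corank at least $k+1$, which the $k$ variables $q$ cannot make up. So for every $q$, singular zeros lie over at most $k$ states. This gives the second condition. It also places the non-regular states in finitely many hypersurfaces and points, which gives the first.
\end{proof}

We perturb a profile by adding $\sigma e(t)$ to it. Suppose the linearization along $\gamma$ is controllable on an interval $I$. Then there are $n$ smooth functions $e$, supported in the interior of $I$, whose coefficients are mapped locally diffeomorphically to $\gamma(t)$ for every $t\ge\max I$. We call these coefficients the \emph{steering parameters} of $I$.

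\begin{lemma}\label{le:route}
Let $\pi\in\Psi$.

(a) Suppose a profile keeps $\gamma$ in $\Omega^\circ$ and $u_\sigma$ in $U$. A uniformly small perturbation supported in a given interval makes the linearization controllable on that interval.

(b) Let $\pi$ be generic. Let $x:[0,T]\to\Omega^\circ$ be a trajectory from $z\ne0$ whose measurable input stays in a compact subset of $U$. Then there are routes from $z$ with cost arbitrarily close to $\int_0^Tl\,\dd t+V^\pi(x(T))$.

(c) For every route there is $\tau_0>0$ such that it and all nearby routes satisfy $\gamma(t')\neq\varphi_a(\gamma(t))$ whenever $a\ge0$ and $0<t-t'\le3\tau_0$.
\end{lemma}

\begin{proof}
(a) Take an interior time $t_0$. Assumption~\ref{as:acc} gives a trajectory $(\tilde x,\tilde u)$ through $(\gamma(t_0),u_1(t_0))$ that satisfies the rank condition at $t_0$. Use a narrow cutoff to replace $b(t,1)$ by $\tilde u-\pi(\tilde x)$ near $t_0$. These functions agree at $t_0$, so the change tends to zero uniformly with the width of the cutoff. The new state at $t_0$ tends to the old one, while the derivatives of the new $b(\cdot,1)$ at $t_0$ stay fixed. Hence the rank condition holds for small widths.

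(b) Approximate the input in $L^1$ by a smooth input $u$ with values in a fixed compact convex subset of $U$. Along the resulting trajectory, take $b=\sigma(u-\pi(x))$, cut off on short intervals at both ends. By convexity of $U$, this keeps $u_\sigma\in U$. It changes the trajectory and the cost as little as we wish.

Choose $\tau$ with $b=0$ on $[0,3\tau]\cup[T-2\tau,T]$. Apply (a) on $[\tau,2\tau]$, and let $\xi_1\in\R^n$ be the steering parameters of that interval. For almost every small $\xi_1$, the curve $\gamma$ avoids the origin and the finitely many exceptional states of $F_\pi$. Work near such a value. Then \eqref{eq:norev} holds outside $I=[3\tau,T-2\tau]$, where $b$ is small or zero.

Let $\chi$ be a smooth function equal to $1$ on $I$ and supported in $(2\tau,T-\tau)$. Add to $b$ the term
\[
\chi(t)\big(\sigma\xi_2+\sigma(1-\sigma)\xi_3\big),\qquad\xi_2,\xi_3\in\R^m\text{ small}.
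\]
For $t\in I$ and $0<\sigma<1$, the map $(\xi_1,\xi_2,\xi_3)\mapsto(\gamma,u_1,u_\sigma)(t)$ is a local diffeomorphism. A violation of \eqref{eq:norev} is a zero of $F(\gamma,u_1,u_\sigma,\kappa)$. These are $n\ge4$ equations in the three unknowns $(t,\sigma,\kappa)$. By Assumption~\ref{as:reg}, they have no solution for almost all parameters.

The case $\sigma=0$ is treated in the same way with $F_\pi$. The case $\sigma=1$ only requires $X_1\ne0$, which is already covered by $\kappa=1$.

(c) Otherwise there are violations with $t-t'\to0$, along routes that converge to the given one. Then $a=s(\gamma(t'))-s(\gamma(t))\to0$. Along a subsequence with $t\to t_*$,
\[
0=(t-t')\big(X_1(t_*)+o(1)\big)+a\big(X_0(t_*)+o(1)\big).
\]
Dividing by $t-t'+a$ and passing to a limit contradicts \eqref{eq:norev}.
\end{proof}

The next lemma installs routes in a policy. Its logarithmic cutoff is the device behind Gromov's local flexibility lemma \cite{baer}.

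Let $(\pi_q)$ be a smooth family with flows $\varphi^q$. For each index $i$ in a finite set, suppose we are given a compact set $D_i\subset D$, a continuous starting point $z_i(q)$, and a profile $b_i$ supported in $\tau_i\le t\le T_i-\tau_i$, where $\tau_i>0$. Suppose they form a route $\gamma_i$ for every $q\in D_i$. The \emph{no-return condition} is that, for $q\in D_i\cap D_j$ and $a\ge0$,
\begin{equation}\label{eq:noret}
\gamma_j(t')=\varphi^q_a(\gamma_i(t))\ \Longrightarrow\ j=i\text{ and }t'\ge t .
\end{equation}
Let $N_\delta(q)$ be the set of points $\gamma_i(t)+y$ with $q\in D_i$, $\tau_i\le t\le T_i-\tau_i$, $y\perp\dot\gamma_i(t)$ and $|y|\le\delta$.

\begin{lemma}\label{le:tube}
Assume \eqref{eq:noret}, and let all tolls be at most $C_0$. For every small $\delta$ there are policies $\hat\pi_{q,\theta}\in\Psi$, defined for switches $\theta_i\in[0,1]$ with $\theta_i=0$ when $q\notin D_i$, and continuous in $(q,\theta)$, such that:

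(a) $\hat\pi_{q,0}=\pi_q$, and $\hat\pi_{q,\theta}=\pi_q$ outside $N_\delta(q)$;

(b) $|V^{\hat\pi_{q,\theta}}-V^{\pi_q}|\le C_0$ on $\Omega$;

(c) if $\theta_i=1$, the trajectory from $z_i(q)$ follows route $i$ and then $\pi_q$, so its value is the cost of that route.
\end{lemma}

\begin{proof}
By \eqref{eq:noret}, the curves present at $q$ are embedded and pairwise disjoint. By compactness, for a small $\rho$ independent of $q$, their open normal tubes of radius $\rho$ over $0<t<T_i$ are disjoint subsets of $\Omega^\circ\setminus\{0\}$. Each tube has smooth coordinates $x=\gamma_i(t)+y$.

For $\delta<\rho/2$, take a smooth $\beta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|a\beta'(a)|\le\delta$ for all $a$. It exists because $\int_0^\delta\dd a/a=\infty$. In tube $i$ set
\[
\sigma(x)=\theta_i\beta(|y|),\qquad\hat\pi(x)=\pi_q(x)+b_i(t,\sigma(x)),
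\]
and set $\hat\pi=\pi_q$ elsewhere. For small $\delta$, this policy is smooth, takes values in $U$, is continuous in $(q,\theta)$, and satisfies (a). By \eqref{eq:noret}, the $\pi_q$-orbit of $\gamma_i(T_i)$ misses $N_\delta$ for small $\delta$. This gives (c).

We now construct a function that measures progress in a tube. Put $e_\sigma=X_\sigma/|X_\sigma|$ and
\[
\xi(t,\sigma)=\frac{e_\sigma+e_1}{(e_\sigma+e_1)\cdot X_1},\qquad w(x)=t+\xi(t,\sigma(x))\cdot y .
\]
The denominator is positive by \eqref{eq:norev}. We have $\xi\cdot X_1=1$ and $\xi\cdot X_\sigma=|X_\sigma|/|X_1|$. Since $\dd y=\dd x-X_1\dd t$ and $|y|\,|\nabla\sigma|=O(\delta)$, it follows that $\nabla w=\xi+O(\rho)$. Also $f_{\hat\pi}=X_\sigma+O(\rho)$. Fixing $\rho$ small, we obtain throughout tube $i$
\begin{equation}\label{eq:prog}
\dot w\ge\tfrac12\min_{t,\sigma}\frac{|X_\sigma|}{|X_1|},\qquad-1\le w\le T_i+1 .
\end{equation}

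Call an arc between consecutive visits to $N_\delta$ an \emph{excursion} if it leaves the tubes of radius $\rho$. An excursion follows $\pi_q$. Its duration is bounded below by the distance it must travel, and bounded above because the clock is bounded on $N_\delta$.

For small $\delta$, every excursion ends in the tube where it began, with a larger value of $w$. Otherwise, let $\delta\to0$ and use $w=t+O(\delta)$ on $N_\delta$. Compactness gives $\gamma_j(t')=\varphi^q_a(\gamma_i(t))$ with $a>0$, and with $j\ne i$ or $t'\le t$. This contradicts \eqref{eq:noret}, because $\pi_q$ has no periodic orbit.

A trajectory therefore visits $N_\delta$ in at most one tube. By \eqref{eq:prog}, its total time in $N_\delta$ is at most $2(T_i+2)\max|X_1|/|X_\sigma|$. Outside $N_\delta$ the clock runs at unit speed, and inside its speed is bounded. So the clock tends to infinity and the state tends to $0$. The policy is unchanged near $0$ and near $M$, so $\hat\pi\in\Psi$. Finally, \eqref{eq:diff} and the definition of the toll give (b) for small $\delta$.
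\end{proof}

Funnels are built from a Gramian feedback in the manner of \cite{kleinman}, with a gain that becomes singular at a prescribed time as in \cite{song}. Sets are written in the coordinates (clock, label) of $\pi_q$.

\begin{lemma}\label{le:funnel}
Let $0<s_0<s_1$, and let $(s_1,c_0)$ be regular for $\pi_{q_0}$. In a chart of $M$ centered at $c_0$, there is a closed centered ellipsoid $E_*$ with the following property.

Fix $\vartheta\in(0,1)$ and $\eta>0$. For every small $\varrho$, put $E=\varrho E_*$ and $E'=\vartheta E$. For all $(q,c)$ near $(q_0,c_0)$ there is a correction $v$ such that:

(a) $|v|\le\eta$, and $v=0$ outside $[s_0,s_1]\times E$;

(b) $v$ is smooth in $(q,x)$ away from the \emph{tip} $z=(s_1,c)$;

(c) $\pi_q+v$ steers every point of $\{s_0\}\times E'$ to $z$ inside $[s_0,s_1]\times E$, along an arc that depends continuously on $q$ and on that point.
\end{lemma}

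\begin{proof}
Rescale so that $[s_0,s_1]=[0,1]$, and let $y$ be the label coordinate translated to $c$. All estimates below are uniform for $(q,c)$ near $(q_0,c_0)$. For small $v$ the clock increases, and the label is constant when $v=0$. Thus
\[
\frac{\dd y}{\dd s}=B(s)v+O\big(|v|(|y|+|v|)\big).
\]
By regularity, $B,B',\dots,B^{(d)}$ span $\R^{n-1}$ near $s=1$, for some $d$. Taylor's formula and the equivalence of norms on polynomials of degree $d$ give
\[
\int_s^{s+a}BB^\top\succeq C^{-1}a^{2d+1}I
\]
for $s$ near $1$ and small $a$.

Put $g(s)=e^{-1/(1-s)}$. Choose a smooth weight $0\le\omega\le g$ that vanishes near $0$ and equals $g$ near $1$. Let $G(s)=\int_s^1\omega BB^\top$. For $a=(1-s)^2$ we have $g(s+a)/g(s)=e^{-1/s}$. Therefore, on $[0,1)$,
\begin{equation}\label{eq:gram}
C^{-1}g(s)(1-s)^{4d+2}I\preceq G(s)\preceq Cg(s)I .
\end{equation}

Define $\xi=G^{-1}y$, $W=y^\top\xi$ and $v=-\omega B^\top\xi$. Then $|y|,|v|\le Cg|\xi|$, and
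\begin{align*}
\frac{\dd W}{\dd s}&\le-\omega|B^\top\xi|^2+Cg^2|\xi|^3\\
&\le Cg^{1/2}(1-s)^{-6d-3}W^{3/2}\le C'W^{3/2}.
\end{align*}
By \eqref{eq:gram} we also have $|v|\le CW^{1/2}$ and $|y|\le C(gW)^{1/2}$.

Choose $\vartheta<\vartheta_1<\vartheta_2<\vartheta_3<1$. For small $\varrho$, a solution that starts with $W^{1/2}\le\vartheta_1\varrho$ keeps $W^{1/2}\le\vartheta_2\varrho$. Hence it tends to $y=0$ as $s\to1$, uniformly in all the data. Multiply $v$ by a smooth cutoff that equals $1$ for $W^{1/2}\le\vartheta_2\varrho$ and $0$ for $W^{1/2}\ge\vartheta_3\varrho$.

Since $G$ decreases to $0$, the sublevel sets of $W(s,\cdot)$ are nested and shrink to a point. So $v$, extended by zero, is smooth away from the tip. Take $E_*=\{y:y^\top G(0)^{-1}y\le1\}$, computed at $(q_0,c_0)$. For nearby $(q,c)$, the strict inequalities $\vartheta<\vartheta_1$ and $\vartheta_3<1$ give the required inclusions.
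\end{proof}

We can now prove the main result. It has the form of a parametric $h$-principle \cite{eliashberg}.

\begin{theorem}\label{th:lift}
Let $n\ge4$, and let Assumptions~\ref{as:acc} and~\ref{as:reg} hold. Let $(\pi_q)_{q\in D}$ be a continuous family in $\Psi$, let $\bar J\in\mathcal C$, and let $\epsilon>0$. There is a continuous family $\pi_{q,\lambda}\in\Psi$, $\lambda\in[0,1]$, with $\pi_{q,0}=\pi_q$ and
\begin{equation}\label{eq:main}
\big|J(\pi_{q,\lambda})-(1-\lambda)J(\pi_q)-\lambda\bar J\big|\le\epsilon
\end{equation}
for all $q$ and $\lambda$.
\end{theorem}

\begin{proof}
Take $\epsilon<1$. It suffices to prove \eqref{eq:main} with error $O(\epsilon)$, where the implied constant depends only on $k$.

Since $\Psi$ is open, a partition of unity and Lemma~\ref{le:gen} give an arbitrarily close smooth family of generic policies. The linear homotopy to it stays in $\Psi$ and can be run in an arbitrarily short initial interval of $\lambda$. So we assume that the family is smooth and generic. Write $s_q$ and $p_q$ for its clocks and labels.

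\emph{Step 1: Routes with a uniform toll.} Take a plan whose mean cost is within $\epsilon$ of $\bar J$, and let $\phi(x)$ be its cost from $x$. Replacing the plan by an admissible policy where $|\phi|$ is very large, we may assume that $\phi$ is bounded. Let $R\ge1$ bound $|\phi|$ and all $|V^{\pi_q}|$.

By Lusin's theorem, there is a compact $K\subset\Omega^\circ\setminus\{0\}$ with $\mu(\Omega\setminus K)\le\epsilon/R$, on which the plan is valid and $\phi$ is continuous. Redefine $\phi$ outside $K$ so that it is continuous and bounded by $R$. Then $\E[\phi]=\bar J+O(\epsilon)$.

For $x\in K$, stop the planned input at a late time $T$. Applied from any $z$ near $x$, it gives
\[
\Big|\int_0^Tl\,\dd t+V^{\pi_q}(x(T))-\phi(z)\Big|<\epsilon\quad\text{for all }q.
\]
Such inputs therefore exist for all $z$ in the closed $d_0$-neighborhood $K'\subset\Omega^\circ\setminus\{0\}$ of $K$, for some $d_0>0$. By Lemma~\ref{le:route}(b), each $(q,z)\in D\times K'$ has a route with
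\begin{equation}\label{eq:routecost}
|\text{cost}-\phi(z)|<\epsilon,\qquad\text{toll}<C_0 .
\end{equation}
The constant $C_0$ can be taken uniform, because finitely many profiles suffice by openness and compactness.

Choose $\eta$ so that all inputs within $\eta$ of the $\pi_q$ lie in a compact subset of $U$ and give $\dot s_q\ge1/2$ on $K'$. Let $\bar s$ bound $s_q$ on $K'$. Let $\bar H$ bound $|H(x,u,V^{\pi_q})|$ for these inputs. Put
\[
C=R+C_0+2\bar s\bar H,\qquad\epsilon'=\epsilon/C .
\]
All policies built below will have values bounded by $C$. Sets of measure $O(\epsilon')$ can then be ignored.

\emph{Step 2: A schedule.} The images of $\mu$ and of $(\phi-V^{\pi_q})\mu$ under $p_q$ have densities on $M$. They depend continuously on $q$ in $L^1$, as one sees by approximating the density of $\mu$ by continuous functions supported away from $0$. They thus form compact subsets of $L^1(M)$. In particular, there is $\nu>0$ such that
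\begin{equation}\label{eq:ac}
\vol(A)\le\nu\ \Longrightarrow\ \mu(p_q^{-1}A)\le\epsilon'\quad\text{for all }q .
\end{equation}

Let $\alpha:M\to[0,1]$ be a Morse function on $M$ composed with a triangular wave of high frequency. As the frequency grows, $\mathbf 1_{\{\alpha<\lambda\}}$ tends weakly to the constant $\lambda$. The convergence is uniform in $\lambda\in[0,1]$ and on compact sets of $L^1$ test functions. Fix the frequency so that, for all $q$ and $\lambda$,
\begin{gather}
\big|\mu\{\alpha\circ p_q<\lambda\}-\lambda\big|\le\epsilon',\label{eq:sch1}\\
\big|\E\big[(\phi-V^{\pi_q})(\mathbf 1_{\{\alpha\circ p_q<\lambda\}}-\lambda)\big]\big|\le\epsilon .\label{eq:sch2}
\end{gather}

\emph{Step 3: Cells.} Choose $h$ so small that the following holds for every trajectory whose input is within $\eta$ of some $\pi_q$. In time $(k+2)h$ it moves less than $d_0/2$, accumulates $\int|l|\le\epsilon$, and changes $\phi$ by at most $\epsilon$.

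Fix $L>\bar s/h$. The \emph{slabs} are the sets $\{\ell h\le s_q\le\ell h+h'\}$ for $\ell=1,\dots,L$. Choose $h'<h/2$ so that their total measure is at most $\epsilon'$ for every $q$.

Fix $q_0\in D$ for the moment. Let $M_\ell\subset M$ be the open set of labels whose orbit segment in slab $\ell$ lies in the interior of $K'$. By genericity and Fubini's theorem, almost every such segment has a regular interior point.

Apply Lemma~\ref{le:funnel} at these points with $\vartheta$ close to $1$, and then Vitali's covering theorem. In each slab we obtain finitely many \emph{cells} $[\ell h,s_i]\times E_i$ with disjoint bases $E_i\subset M_\ell$. They have funnels $v_i$, entrances $E_i'$ and tips $z_i=(s_i,c_i)$. We can arrange that $\vol(E_i)\le\nu$, that $\alpha$ varies by at most $\epsilon'$ on $E_i$, and that
\begin{equation}\label{eq:left}
\sum_\ell\vol\Big(M_\ell\setminus\bigcup_{i\text{ in slab }\ell}E_i'\Big)\le\nu .
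\end{equation}

Give each tip a route satisfying \eqref{eq:routecost}. Divide $[0,T_i]$ into at least four equal intervals of length $\tau_i<h/4$. Take $\tau_i$ so small that Lemma~\ref{le:route}(c) applies with $\tau_0=\tau_i$, that $b_i=0$ on $[0,2\tau_i]\cup[T_i-\tau_i,T_i]$, and that $\gamma_i([0,2\tau_i])$ consists of regular states.

The linearization is then controllable on $[\tau_i,2\tau_i]$. By Lemma~\ref{le:route}(a), make it controllable on every later interval except the last. Fix steering parameters on all these intervals.

These properties persist for $q$ in a neighborhood of $q_0$, and under small displacements of the centers $c_i$. Shrink the neighborhood so that the cells stay in $K'$, and so that $|\varphi^q_s-\varphi^{q_0}_s|<d_0/2$ on $M$ for $s\le(L+1)h$.

Since $D$ has dimension $k$, it has a finite cover by relatively open \emph{patches} with two properties. The closure of each patch lies in one of these neighborhoods. The patches have colors $0,\dots,k$, and patches of equal color have disjoint closures. (Use the slightly shrunken open stars of the barycentric subdivision of a fine triangulation.)

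A patch of color $j$ keeps its own copy of the cells in the slabs $\ell\equiv j\pmod{k+1}$. Displace the centers so that all $c_i$ are distinct. A cell is \emph{present} at $q$ if $q$ lies in the closure of its patch. The cells present at $q$ are pairwise disjoint.

\emph{Step 4: Few routes conflict.} Among the routes present at $q$, a \emph{conflict} is an equality
\begin{equation}\label{eq:conf}
p_q(\gamma_i(t))=p_q(\gamma_j(t'))
\end{equation}
with $i\ne j$, or with $i=j$ and $t-t'\ge3\tau_i$. Keep all steering parameters small. Then on $[0,2\tau_i]$ the label of $\gamma_i$ stays near $c_i$, and its clock increases and stays below the next slab.

In a conflict with $i\neq j$, we must therefore have $t\ge2\tau_i$ or $t'\ge2\tau_j$. The first steering interval of that route moves one side of \eqref{eq:conf} freely. If $i=j$, then $[t',t]$ contains a steering interval, which moves $\gamma_i(t)$ freely and fixes $\gamma_i(t')$. In both cases, \eqref{eq:conf} is a system of $n-1$ equations that is submersive in the parameters of the routes involved.

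Now consider $k+1$ simultaneous conflicts with pairwise disjoint index sets. They form a submersive system of $(n-1)(k+1)\ge3k+3$ equations. The unknowns are $q$ and $2(k+1)$ times, which makes $3k+2$ in all. Fix steering parameters for which none of these finitely many systems has a solution.

At each $q$, a maximal disjoint collection of conflicts then has at most $k$ members. Deleting its indices, at most $2k$ of them, removes every conflict at $q$. It also does so near $q$, because each conflict occurs on a closed set of parameters.

Choose a finite open cover of $D$ of multiplicity at most $k+1$, each member of which has one such deletion set. Choose a closed shrinking that still covers $D$. For each $i$, take a continuous $\theta_i'':D\to[0,1]$ that vanishes near the shrunken members that delete $i$, and equals $1$ outside the members that delete $i$.

Let $D_i$ be the intersection of the support of $\theta_i''$ with the closed patch of $i$. The routes with $q\in D_i$ have no conflict at $q$. Together with Lemma~\ref{le:route}(c), this gives \eqref{eq:noret}. Moreover, $\theta_i''(q)<1$ for at most $2k(k+1)$ indices.

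Give each patch $P$ a continuous cutoff $\chi_P:D\to[0,1]$ supported in $P$, such that at each $q$ some $\chi_P$ equals $1$. Let $\clip$ denote projection onto $[0,1]$. If $i$ is the $j$th of the $N_P$ cells of $P$, put
\begin{gather*}
\theta_i'(q)=\clip\big(N_P\chi_P(q)-j+1\big),\\
\theta_i(q,\lambda)=\theta_i'(q)\,\theta_i''(q)\,\clip\Big(\frac{\lambda-\alpha(c_i)}{\epsilon'}\Big).
\end{gather*}
At each $q$, at most $k+1$ indices have $0<\theta_i'(q)<1$. Also $\theta_i(q,0)=0$, and $\theta_i=0$ for $q\notin D_i$.

\emph{Step 5: Assembly.} Let $\hat\pi_{q,\lambda}$ be the policy of Lemma~\ref{le:tube} with these switches. Let $S_\delta(q)$ consist of $0$ and the forward $\pi_q$-orbit of $N_\delta(q)$. This set is forward invariant under $\hat\pi_{q,\lambda}$, because the two policies agree outside $N_\delta(q)$.

The graph of $S_\delta$ is compact. Let $S_\delta^+$ be its closed $\delta$-neighborhood in $D\times\Omega$. As $\delta\downarrow0$, the sets $S_\delta^+$ decrease to the graph of $S_0$. Apart from the origin, $S_0(q)$ is a finite union of smooth images of two-dimensional domains. By \eqref{eq:noret}, it contains no tip $z_i(q)$ with $q\in D_i$.

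Let $A_\delta(q)\subset M$ consist of $p_q(N_\delta(q))$ and of the labels $c\in E_i'$, with $q\in D_i$, whose closed funnel arc meets the slice of $S_\delta^+$ at $q$. The sets $A_\delta$ have compact graphs, so $\vol A_\delta(q)$ is upper semicontinuous in $q$.

The intersection $\bigcap_\delta A_\delta(q)$ consists of finitely many curves and of the entry labels of arcs that meet $S_0(q)$. Before the tip, the entry label is a smooth function of the point on the arc. Since $\dim M\ge3$, this intersection is a null set. By Dini's theorem we can fix $\delta$ such that $\vol A_\delta(q)\le\nu$ for all $q$, and such that these tips lie outside $S_\delta^+$.

Take a smooth $\zeta(q,x)\in[0,1]$ that vanishes on the graph of $S_\delta$ and equals $1$ outside $S_\delta^+$. Take smooth $\zeta_i(q,x)\in[0,1]$ that vanish near $z_i(q)$ and equal $1$ at distance greater than $\delta'$ from it, where $\delta'$ is chosen below. Define
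\[
\pi_{q,\lambda}=\hat\pi_{q,\lambda}+\zeta\sum_i\theta_i\zeta_iv_i .
\]
This is a continuous family of smooth $U$-valued policies. It equals $\pi_q$ at $\lambda=0$, near the origin, and near $M$.

A trajectory that enters $S_\delta(q)$ follows $\hat\pi_{q,\lambda}$ from then on. Until it enters, its clock runs at speed at least $1/2$. In either case it tends to $0$, so $\pi_{q,\lambda}\in\Psi$. Before entering, it spends time at most $2\bar s$ in $K'$. Thus \eqref{eq:diff} and Lemma~\ref{le:tube}(b) give
\begin{equation}\label{eq:bound}
|V^{\pi_{q,\lambda}}|\le R+2\bar s\bar H+C_0=C .
\end{equation}

Suppose $\theta_i(q,\lambda)=1$, and let $x'$ be an entrance point of cell $i$ with label in $E_i'\setminus A_\delta(q)$. Its trajectory follows the funnel arc until it is within $\delta'$ of the tip. It then reaches the level $s_q=s_i$ at a point that tends to $z_i(q)$ as $\delta'\to0$.

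From that point it stays close to $\gamma_i$ for time $2\tau_i$. It meets no other cell during this time, and arrives in the interior of $N_\delta(q)$. Its remaining cost is therefore given by $V^{\hat\pi_{q,\lambda}}$. By Lemma~\ref{le:tube}(c), \eqref{eq:routecost} and the choice of $h$, a small $\delta'$ gives
\begin{equation}\label{eq:entry}
V^{\pi_{q,\lambda}}(x')=\phi(z_i(q))+O(\epsilon).
\end{equation}
One $\delta'$ works for all $i$, $q$ and $\lambda$, because the sets $\{\theta_i=1\}$ are compact.

\emph{Step 6: The mean cost.} Fix $(q,\lambda)$. Call $x$ \emph{exceptional} if it is the origin, lies in a slab, or has its label in one of the following sets:
\begin{itemize}
\item $\{|\alpha-\lambda|\le2\epsilon'\}$ or $A_\delta(q)$;
\item the leftover sets in \eqref{eq:left} for a patch present at $q$;
\item the base $E_i$ of a present cell with $0<\theta_i'(q)<1$ or $\theta_i''(q)<1$.
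\end{itemize}
By \eqref{eq:ac}, \eqref{eq:sch1} and the counts in Step~4, exceptional states have measure $O(\epsilon')$. By \eqref{eq:bound}, they contribute $O(\epsilon)$.

Let $x$ be non-exceptional, with label $c$. Every present cell with $c\in E_i$ has $c\in E_i'$ and $\theta_i\in\{0,1\}$. The trajectory from $x$ follows $\pi_q$ until it enters a cell with $\theta_i=1$.

If $\alpha(c)>\lambda$, there is no such cell, so $V^{\pi_{q,\lambda}}(x)=V^{\pi_q}(x)$.

If $\alpha(c)<\lambda$ and the trajectory enters such a cell at $x'$, then \eqref{eq:entry} gives
\[
V^{\pi_{q,\lambda}}(x)=V^{\pi_q}(x)-V^{\pi_q}(x')+\phi(z_i(q))+O(\epsilon).
\]
In all cases the value is at most $3R+O(\epsilon)$ in norm. Hence non-exceptional states outside $K$ contribute $O(\epsilon)$.

Finally, let $x\in K$ and $\alpha(c)<\lambda$. Take a patch with $\chi_P(q)=1$. The next slab $\ell$ of its color is at most $(k+1)h$ ahead of $x$. By Step~3 we have $c\in M_\ell$, so $c$ lies in the entrance of a cell with $\theta_i=1$. The trajectory is therefore captured within time $(k+1)h$, by this cell or an earlier one. The choice of $h$ gives $V^{\pi_{q,\lambda}}(x)=\phi(x)+O(\epsilon)$.

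Altogether,
\[
J(\pi_{q,\lambda})=\E\big[V^{\pi_q}+\mathbf 1_{\{\alpha\circ p_q<\lambda\}}(\phi-V^{\pi_q})\big]+O(\epsilon).
\]
By \eqref{eq:sch2}, this equals $(1-\lambda)J(\pi_q)+\lambda\bar J+O(\epsilon)$.
\end{proof}

\begin{theorem}\label{th:hom}
Let $n\ge4$, and let Assumptions~\ref{as:acc} and~\ref{as:reg} hold. If $\mathcal O\subset\R^r$ is open, convex and meets $\mathcal C$, then the inclusion
\[
\{\pi\in\Psi:J(\pi)\in\mathcal O\}\hookrightarrow\Psi
\]
is a homotopy equivalence.
\end{theorem}

\begin{proof}
Fix $\bar J\in\mathcal O\cap\mathcal C$. Let $(\pi_q)_{q\in D}$ be a continuous family with $J(\pi_q)\in\mathcal O$ on $\partial D$. The segments from these boundary values to $\bar J$ form a compact subset of $\mathcal O$. For small $\epsilon$, Theorem~\ref{th:lift} deforms the family into $J^{-1}(\mathcal O)$ while keeping its boundary there.

This holds for every $k\ge0$, so the inclusion is a weak homotopy equivalence. Both sets are open in a Fr\'echet space. A weak homotopy equivalence between such sets is a homotopy equivalence \cite{palais}.
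\end{proof}

\begin{corollary}\label{co:land}
Under the hypotheses of Theorem~\ref{th:hom}, let $\pi_0\in\Psi$ and $\epsilon>0$.

(a) Let $l\ge0$ be scalar. For every $c>J^\star$, the inclusion $\{J<c\}\hookrightarrow\Psi$ is a homotopy equivalence. Two policies in one component of $\Psi$ are joined by a path on which $J$ exceeds the larger of their costs by less than $\epsilon$.

(b) Let $l\ge0$ be scalar. There is a continuous path $(\pi_t)_{t\ge0}$ in $\Psi$ from $\pi_0$ such that $J(\pi_t)\to J^\star$, and $J(\pi_{t'})\le J(\pi_t)+\epsilon$ whenever $t'\ge t$.

(c) Suppose $J(\pi_0)$ and $\bar J\in\mathcal C$ both satisfy the constraints $J_j<\beta_j$ for $j=2,\dots,r$, and $\bar J_1\le J_1(\pi_0)$. Then some path in $\Psi$ from $\pi_0$ satisfies these constraints throughout, keeps $J_1\le J_1(\pi_0)+\epsilon$, and ends with $J_1\le\bar J_1+\epsilon$.
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{th:hom} with $\mathcal O=(-\infty,c)$. For (b), apply Theorem~\ref{th:lift} repeatedly with $k=0$, $\bar J=J^\star$ and errors $2^{-j}\epsilon$ for $j=1,2,\dots$, and concatenate the paths. Part (c) is Theorem~\ref{th:lift} with an error smaller than $\epsilon$ and than the constraint margins.
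\end{proof}

The next corollary shows that the inequality $H\le0$, which the second phase of RCTAC imposes, can be kept along these paths.

\begin{corollary}\label{co:nn}
Under the hypotheses of Theorem~\ref{th:hom}, let $l$ be scalar with $l(x,u)\ge c|x|^2$ for some $c>0$. Let $\pi_0\in\Psi$ be a $\tanh$ network with one hidden layer and linear output, and let $\epsilon>0$. There are an actor and a critic of the same type, with fixed finite hidden layers, and a piecewise linear path of output weights, with the following properties.

The actor $\pi_\lambda$ starts at $\pi_0$ and is admissible for all $\lambda\in[0,1]$. The critic $V_\lambda$ is positive definite and satisfies $H(x,\pi_\lambda(x),V_\lambda)\le0$ on $\Omega$. Moreover,
\[
J(\pi_\lambda)\le\E[V_\lambda]\le(1-\lambda)J(\pi_0)+\lambda J^\star+\epsilon .
\]
\end{corollary}

\begin{proof}
Take the path of Theorem~\ref{th:lift} with $\bar J=J^\star$ and error $\epsilon/2$. Pair each policy $\pi$ on it with $V=(1+a)V^\pi$, for a small $a>0$. Then $H=-al\le-ac|x|^2$.

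For any pair with $\pi(0)=0$, $V(0)=0$ and $\nabla V(0)=0$, both $H$ and its gradient vanish at $0$. Hence $H\le0$ persists under $C^3$-small perturbations that respect these linear constraints, uniformly along the compact path.

Such networks are dense in $C^3(\Omega)$ \cite{hornik}, and a dense subspace remains dense under finitely many continuous linear constraints. Approximate finely spaced points of the path, keeping $\pi_0$ itself, and interpolate linearly. Integrating $H\le0$ along trajectories gives $V_\lambda\ge V^{\pi_\lambda}$.
\end{proof}

\begin{remark}
The set $\Psi$ may be disconnected or otherwise complicated. Theorem~\ref{th:hom} says that a convex performance specification adds no topology to it. In particular, the component selected by a warm-up phase does not limit the mean performance that can be reached from it.
\end{remark}

\begin{remark}
The theorems exclude barriers of positive height. They do not exclude local minima, and they do not say that gradient descent finds the paths. We give no bound on the derivatives of the policies or on the width of the networks as $\epsilon\to0$.
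\end{remark}

\begin{remark}
Stability holds from every state, but performance is controlled only in the mean. This is consistent with the worst-case obstructions of \cite{zou}. The states that a continuous policy must treat badly lie in the exceptional set of Step~6.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example I: Systems Satisfying the Assumptions}

Every controllable linear system satisfies both assumptions, for any $U$ as in Section~\ref{sec:pre}. For an input-affine system, Assumption~\ref{as:reg} says that $[f_x,f_u]$ has rank $n$ at each equilibrium with $x\ne0$. For an arbitrary $f$, Sard's theorem shows that $f(x,u)+Ax$ satisfies Assumption~\ref{as:reg} for almost every matrix $A$.

For analytic $f$, Assumption~\ref{as:acc} follows from strong accessibility. Indeed, some input then has a controllable linearization \cite{sontag}. So does a nearby analytic input with the prescribed initial value. Along an analytic input, controllability implies the rank condition at every time \cite{silverman}.

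An explicit input non-affine example is
\[
\dot x_j=-jx_j+e^{ju}-1,\qquad j=1,\dots,n,\quad|u|<1,
\]
on a ball centered at $0$. Here $f_x$ is invertible, $(f_x,f_u)$ is controllable for every constant input, and $\pi=0$ is admissible. For $n\ge4$, the theorems apply to every smooth running cost that vanishes at $(0,0)$, convex or not.

\subsection{Example II: A Barrier with Three States}

Let $n=3$ and
\begin{equation}\label{eq:ex}
\dot x=-x+u,\qquad U=\{|u|<2\},\quad\Omega=\{|x|\le3\}.
\end{equation}
This system satisfies Assumptions~\ref{as:acc} and~\ref{as:reg}.

\begin{proposition}\label{pr:knot}
For \eqref{eq:ex}, there are a distribution $\mu$ and policies $\pi_A,\pi_B$ in one component of $\Psi$ with the following property. For every $L>1$ there is a smooth cost $l\ge|x|^2+|u|^2$ such that every path in $\Psi$ from $\pi_A$ to $\{J\le LJ(\pi_B)\}$ contains a policy with $J>LJ(\pi_A)$.
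\end{proposition}

\begin{proof}
Take a trefoil knot through $0$ inside the unit ball. Join another of its points to $M$ by a stem that is radial for $|x|\ge1$. Let $N$ be a thin open neighborhood of their union in $\R^3$. It is a knotted solid torus that meets $M$ in a disc. Let $A$ and $B$ be smooth arcs in $N$ that run down the stem and then to $0$ along the two halves of the knot.

\emph{The policies.} Shrinking arcs along themselves gives an isotopy $\Phi_t$ of the identity, supported in $|x|<3/2$, that carries the radius through the stem to $A$. We may assume $\Phi_t(0)=0$, by composing with a smooth family of such diffeomorphisms that return $\Phi_t(0)$ to $0$ and are the identity at $t=0,1$.

Let $Z_t$ be the image of the field $-x$ under $\Phi_t$. Choose a smooth $0<\rho\le1$ that is small on $|x|\le3/2$ and equals $1$ on $|x|\ge7/4$. Then $x+\rho Z_t$ is a path of admissible policies, and we call its endpoint $\pi_A$. Construct $\pi_B$ in the same way with the same $\rho$. The two policies lie in one component.

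Let $\mu$ be uniform on a tiny ball on the stem, close to $M$. Near $M$, every trajectory moves inward at speed at least $1/2$, and all speeds are at most $5$. So for every policy, backward orbits from this ball reach $M$ inside the stem part of $N$. Shrink the ball so that its trajectories under $\pi_A$ and $\pi_B$ stay close to $A$ and $B$, in a compact set $N'\subset N$.

\emph{An invariant.} A trajectory from the ball that stays in $N$ has a \emph{class}, namely the homotopy class in $N$ of its full orbit from $N\cap M$ to $0$. We claim that all such trajectories of one admissible policy have the same class.

Suppose two of them do not. Join their entry points by an arc in $N\cap M$, and let this arc flow for a long time. By Lemma~\ref{le:basic}, it sweeps out a smoothly embedded rectangle. The boundary of the rectangle is therefore unknotted. It also lies in $N$ and has nonzero winding number there. But a closed curve with nonzero winding number in a knotted solid torus is knotted \cite{schubert}. This proves the claim.

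\emph{The cost.} Put
\[
l=|x|^2+|u|^2+\Gamma g_1(x)+\Lambda g_2(x),\qquad\Lambda\ge\Gamma,
\]
with smooth $g_1,g_2\ge0$. Let $g_1=1$ near a meridian disc of $N$ that cuts the half $A$, and let $g_1=0$ on the trajectories of $\pi_B$ from the ball. Let $g_2=0$ on $N'$, and $g_2=1$ near $\Omega\setminus N$. Then $J(\pi_B)$ is independent of $\Gamma$ and $\Lambda$, and $J(\pi_A)$ is independent of $\Lambda$.

Speeds are bounded, so there is $c>0$ such that crossing the disc costs at least $c\Gamma$, and leaving $N$ costs at least $c\Lambda$.

Consider a path from $\pi_A$ on which $J<c\Lambda$. Each policy on it has a trajectory from the ball that stays in $N$, and so has a class. Such a trajectory persists under small changes of the policy. The class is therefore constant along the path, and equal to that of $A$. Every trajectory from the ball then crosses the disc or leaves $N$, so $J\ge c\Gamma$ along the whole path. It remains to choose $c\Gamma>LJ(\pi_B)$, and then $c\Lambda>LJ(\pi_A)$.
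\end{proof}

\section{Conclusion}\label{sec:con}

For smooth plants with at least four states that satisfy two rank conditions, mean performance over admissible policies is convex up to homotopy and an arbitrarily small error. Neither input-affine dynamics nor a smooth HJB solution is needed. Whichever admissible policy a warm-up phase returns, a path of admissible policies leads from it toward the optimal cost with an arbitrarily small rebound. With three states, knotted trajectories can create arbitrarily high barriers. It remains open how fast the barriers of a finite network decay with its width, and whether a practical training rule can follow such paths.

\end{document}
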